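# Count, compare, orient: Constant-size axial attention recovers the complete Markov equivalence class

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can be assembled from estimates over small subsets of its variables. Wu et al. (2025) proved that an axial attention network can perform this assembly. For a graph with $N$ nodes and maximum degree $d$, their construction reads the estimates over subsets of at most $d+2$ nodes, has width $O(N)$, and uses $L$ blocks to propagate orientations over distance $O(L)$. We show that neither width nor depth has to grow. From the same input, two blocks of width 8 recover every identifiable orientation, using $O(\log N)$-bit arithmetic for fixed $d$. At higher precision, one block is enough. A second network of constant size needs only undirected estimates and only a bound on in-degree. The subset size $d+2$ is optimal for all $d\ge3$. The constructions rest on a new description of the equivalence class: each node receives an integer score by counting features of the marginal estimates, and an edge is compelled exactly when its endpoints have different scores.

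## 1 Introduction

Constraint-based causal discovery usually has three stages. It finds the skeleton, marks the v-structures, and applies orientation rules until nothing changes. The last stage is sequential, since one v-structure can determine the direction of an arbitrarily distant edge.

This matters for supervised methods, whose networks have a fixed number of layers. The SEA framework of Wu et al. (2025) trains an axial attention network to combine marginal estimates into a global graph. Its main theoretical result (Theorem 3.1 there) imitates the three classical stages. Node identities take $O(N)$ coordinates, and each propagation step takes two blocks. On a long directed path below a collider, that construction therefore needs linear width and linear depth. The authors suggest that the width could be lowered to $O(\log N)$.

In this work, we make both quantities absolute constants. The key observation is that marginal estimates already contain long-range information: a small subset may contain distant nodes, and its estimate tells us what separates them. We prove that two rounds of counting extract all the orientations that propagation would find. Attention performs each count by averaging along a row or column.

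## 2 Background and related work

### 2.1 Causal graphs and marginal estimates

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $N\ge2$ nodes. We write $\mathrm{Pa}(v)$ for the parents of $v$, and $\mathrm{An}(X)$ for the ancestors of $X$, including $X$ itself. We call $G$ **$k$-separable** if each nonadjacent pair is d-separated by at most $k$ nodes. This holds whenever all in-degrees are at most $k$.

Two DAGs are **Markov equivalent** if they have the same d-separations, or equivalently the same skeleton and v-structures (Verma & Pearl, 1990). The **pattern** of $G$ directs only the edges in v-structures. The **CPDAG** directs exactly the compelled edges, which are those with the same direction in every equivalent DAG.

Following Wu et al., the **marginal estimate** $E'_S$ over $S\subseteq V$ is defined as follows.

1. Nodes $x,y\in S$ are adjacent if no subset of $S\setminus\{x,y\}$ d-separates them.
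2. A triple $x-y-z$ with $x,z$ nonadjacent is a v-structure if no subset of $S\setminus\{x,z\}$ containing $y$ d-separates $x$ and $z$. Both of its edges then receive an arrowhead at $y$.

There are no other arrowheads, and an edge may receive one at each end. We say that $S$ **splits** $\{x,y\}$ if $x,y\in S$ are nonadjacent in $E'_S$. Let $\mathcal S_s$ be the family of subsets of size at most $s$, where $s\ge2$, and let $T=|\mathcal S_s|$. Then $T\ge N$ and $\log T=O(s\log N)$.

### 2.2 Related work

**Orientation from independences.** Claassen & Heskes (2011) derive invariant orientations from minimal independences by recursive logical inference, and Meek & Sadeghi (2026) characterize equivalence through induced arrowheads. Wienöbst & Liśkiewicz (2020) work with low-order independences and finish with Meek's rules. Closest to our graphical argument are Shiragur et al. (2024) and Franquesa Monés et al. (2026). They show that certain sets of detected colliders are closed under descendants, and they replace Meek's first rule by separation from upstream nodes. We use both ideas. Their algorithms repeatedly enlarge the upstream set, whereas our counting argument needs no iteration. Reisach et al. (2021, 2026) study sorting criteria for simulated and random DAGs. Our criterion is exact for every $k$-separable DAG.

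**Capacity of attention.** Sanford et al. (2024) relate transformer depth to parallel computation. Roy & Karmakar (2026) execute one update of a continuous DAG solver with linear attention, in depth $O(\log N)$ and width $O(N)$. For aggregating marginal estimates, we know of no earlier improvement on the bounds of Wu et al.

## 3 Methods

### 3.1 Inference procedure

**Definition 3.1.** A *rank* for $G$ is a function $r:V\to\{0,\dots,T\}$ such that

1. $r(u)\le r(v)$ whenever $u\to v$ is an edge of some DAG equivalent to $G$; and
2. $r(u)<r(v)$ whenever $u\to v$ belongs to a v-structure of $G$.

A rank need not increase along other compelled edges. We give two ways to compute one in Appendix A.3. The simpler way counts the nodes that send an arrowhead into $v$ in at least one estimate.

**Count:** let $n(w,v)$ be the number of sets in $\mathcal S_s$ that split $\{w,v\}$, with $n(v,v)=0$. Given a rank $r$, set
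$$\pi(v)=\sum_{w:\,r(w)<r(v)} n(w,v).$$

**Compare:** give each node the score $\sigma(v)=NT\,r(v)+\pi(v)$. Since $0\le\pi<NT$, scores are compared first by $r$ and then by $\pi$.

**Orient:** join distinct nodes $u,v$ when $n(u,v)=0$. Direct the edge toward the larger score, and leave it undirected in case of a tie.

**Proposition 3.2.** *If $G$ is $(s-2)$-separable, then for every rank $r$ this procedure returns the CPDAG of $G$.*

### 3.2 Model architecture

We use the architecture analyzed by Wu et al. As in their proof, layer normalization and dropout are omitted.

The *marginal array* has a row for each $S\in\mathcal S_s$, in a fixed order, and a column for each ordered pair $(i,j)$ of distinct nodes. Each token embeds the edge type of $(i,j)$ in $E'_S$, or a padding symbol if $\{i,j\}\not\subseteq S$. Positional embeddings of the row and of the two nodes may be added. The *global array* has tokens $h_{ij}$ for $i,j\in V$. We do not use its initial contents.

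An *axial layer* applies softmax attention within rows, softmax attention within columns, and a ReLU feedforward network (FFN) with one hidden layer. All three have residual connections, so any of them can be made the identity. A *block* performs four operations.

1. Apply an axial layer to the marginal array.
2. Replace $h_{ij}$ by $W[h_{ij},m_{ij}]$. Here $W$ is linear, $m_{ij}$ is the average of column $(i,j)$ over the subsets containing $i$ and $j$, and $m_{ii}$ is a learned constant $\epsilon$.
3. Apply an axial layer to the global array.
4. Add $h_{ij}$ to the marginal tokens in column $(i,j)$.

The prediction head is an FFN on $[h_{ij},h_{ji}]$. The network *recovers the CPDAG* if this head outputs two bits for each $i\ne j$: whether $i,j$ are adjacent, and whether $i\to j$ is compelled. All our attention layers have one head. *Width* bounds both the token dimension and the FFN hidden dimension.

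### 3.3 Theoretical guarantees

In both theorems, the parameters depend only on $N$ and the subset size.

**Theorem 3.3.** *For every $N$ and $d$, there is a network of two axial attention blocks of width 8, without positional embeddings, that recovers the CPDAG of every $N$-node DAG of maximum degree at most $d$ from $\{E'_S\}_{S\in\mathcal S_{d+2}}$. Arithmetic with $O(\log T)$ bits suffices. With $O(N\log T)$ bits, one block of width 8 suffices.*

The next theorem removes the bound on out-degree. It also ignores the arrowheads in the estimates, so it applies however the estimator orients its edges.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. For every $N$ and $k$, a network of $C$ blocks of width $C$ recovers the CPDAG of every $k$-separable $N$-node DAG from the undirected skeletons of $\{E'_S\}_{S\in\mathcal S_{k+2}}$. Arithmetic with $O(\log T)$ bits suffices.*

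For $d,k\ge3$, no method can use smaller subsets in either theorem.

**Proposition 3.5.** *For $d\ge3$ and $N\ge d+2$, there are two $N$-node DAGs of maximum degree $d$ that have different skeletons and identical marginal estimates on $\mathcal S_{d+1}$.*

Finally, there is an obstacle to obtaining constant depth by first reducing the estimates to a pattern.

**Proposition 3.6.** *Given only the pattern of a DAG of maximum degree 3, deciding whether a specified arrow is compelled is hard for logarithmic space under $\mathsf{AC}^0$ reductions.*

Constant-depth transformers of polynomial size and logarithmic precision can be simulated in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023). Such transformers therefore cannot complete patterns unless $\mathsf L$ is contained in nonuniform $\mathsf{TC}^0$.

## 4 Discussion

The number of nodes and the length of an orientation chain place no requirement on the width or depth of an aggregator. In the two-block construction, even the attention weights are uniform. The long-range information comes from the way separation changes across overlapping subsets.

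Like the theorem of Wu et al., our results concern capacity, and they assume correct estimates on all small subsets. They do not show that training finds these weights. Undirected edges are detected through exact ties, so sampled or noisy estimates need further analysis. It would also be useful to know whether one block suffices at logarithmic precision, and whether a similar score exists under latent confounding.

## A Proofs

We begin with an example. We then prove the scoring criterion, construct the two ranks, implement them with attention, and prove the lower bounds.

### A.1 Toy example: Orienting a path by counting

Let $G$ have the edges $a\to c\leftarrow b$ and $c\to x\to y$. Here $d=3$, so all subsets are available. The estimates on $\{a,b,c\}$, $\{a,b,x\}$ and $\{a,b,y\}$ each contain a v-structure. Counting the nodes that send arrowheads gives $r(a)=r(b)=0$ and $r(c)=r(x)=r(y)=2$.

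The second count breaks the tie among $c,x,y$. No set splits $\{a,c\}$, four sets split $\{a,x\}$, and six split $\{a,y\}$. The same holds for $b$. Thus $\pi(c),\pi(x),\pi(y)$ equal $0,8,12$, which orients both remaining edges at once.

### A.2 Resolving marginal estimates by scores

Let $M(X)$ be the moral graph on $\mathrm{An}(X)$. It is obtained from the induced subgraph by joining nodes with a common child and dropping directions. Note that $M(X)\subseteq M(Y)$ whenever $\mathrm{An}(X)\subseteq\mathrm{An}(Y)$. We use two classical results.

**Moralization** (Lauritzen et al., 1990). A set $Z$ d-separates $x,y\notin Z$ if and only if it meets every $x$–$y$ path in $M(\{x,y\}\cup Z)$.

**Meek's rules** (Meek, 1995). The CPDAG is obtained from the pattern by repeatedly replacing $u-v$ with $u\to v$ whenever one of the following is present:

- (M1) $x\to u$, with $x,v$ nonadjacent;
- (M2) $u\to x\to v$;
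- (M3) $u-a\to v$ and $u-b\to v$, with $a,b$ nonadjacent.

An **$S$-bridge** from $x$ to $y$ is an $x$–$y$ path in $M(x,y)$ with no interior node in $S$. Any $x$–$y$ walk in $M(x,y)$ that avoids $S\setminus\{x,y\}$ contains one. The following lemma is standard in the theory of ancestral graphs (Richardson & Spirtes, 2002). We include a proof.

**Lemma A.1.**

*(a) Nodes $x,y\in S$ are adjacent in $E'_S$ if and only if an $S$-bridge joins them.*

*(b) If $v\notin\mathrm{An}(w)$ and $w\notin\mathrm{Pa}(v)$, then every set containing $\{w,v\}\cup\mathrm{Pa}(v)$ splits $\{w,v\}$.*

*(c) A triple $x-y-z$ in $E'_S$ with $x,z$ nonadjacent is a v-structure if and only if $y\notin\mathrm{An}(x,z)$.*

*Proof.* (a) A bridge lies in $M(\{x,y\}\cup Z)$ and avoids $Z$, for every $Z\subseteq S\setminus\{x,y\}$. If there is no bridge, take $Z=(S\cap\mathrm{An}(x,y))\setminus\{x,y\}$. Then $M(\{x,y\}\cup Z)=M(x,y)$, and $Z$ d-separates $x,y$.

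(b) The node $v$ has no child in $\mathrm{An}(w,v)$, so its neighbors in $M(w,v)$ are its parents. Hence there is no bridge.

(c) If $y\in\mathrm{An}(x,z)$, then the separator of $x,z$ constructed in (a) contains $y$. Otherwise, take bridges from $x$ to $y$ and from $y$ to $z$. As in (b), the node next to $y$ on each bridge is a parent of $y$. Let $y\in Z\subseteq S\setminus\{x,z\}$. These two parents are equal or adjacent in $M(\{x,z\}\cup Z)$. Joining the bridges and skipping $y$ gives an $x$–$z$ walk there that avoids $Z$. ∎

For the rest of this subsection, $G$ is $(s-2)$-separable and $r$ is a rank. These hypotheses, and the functions $n,\pi,\sigma$, are unchanged if we replace $G$ by an equivalent DAG. The next three lemmas therefore hold in each such DAG.

Call an edge $u\to v$ **nested** if $r(u)=r(v)$ and $\mathrm{Pa}(v)\subseteq\mathrm{Pa}(u)\cup\{u\}$. Comparisons of this kind between parent sets also underlie Chickering's (1995) algorithm for compelled edges.

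**Lemma A.2.** *If $u$ is a proper ancestor of $v$ and $r(u)=r(v)$, then some directed path from $u$ to $v$ consists of nested edges.*

*Proof.* Take a longest directed path from $u$ to $v$. The rank is constant along it. Let $y\to z$ be one of its edges, and let $p\ne y$ be a parent of $z$. Since $r(y)=r(z)$, the edge is in no v-structure, so $p$ and $y$ are adjacent. An edge $y\to p$ would lengthen the path. Hence $p\to y$. ∎

Write $S^{uv}$ for the image of $S$ under the transposition of $u$ and $v$. This operation is a bijection of $\mathcal S_s$.

**Lemma A.3.**

*(a) Let $u\to v$ be nested and let $r(w)<r(u)$. If $S$ splits $\{w,u\}$, then $S^{uv}$ splits $\{w,v\}$.*

*(b) If $u\in\mathrm{An}(v)$, then $\sigma(u)\le\sigma(v)$. If also $r(u)=r(v)$, then $n(w,u)\le n(w,v)$ for every $w$ with $r(w)<r(u)$.*

*Proof.* (a) By their ranks, neither $u$ nor $v$ is an ancestor of $w$. By nesting, $\mathrm{An}(w,v)=\mathrm{An}(w,u)\cup\{v\}$, and $\mathrm{Pa}(v)$ is already a clique in $M(w,u)$. Thus $M(w,v)$ consists of $M(w,u)$ and one new node $v$, joined to $\mathrm{Pa}(v)$.

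Suppose an $S^{uv}$-bridge joins $w$ to $v$. If it visits $u$, stop it there. Otherwise its penultimate node is a parent of $u$, and we replace its last node by $u$. In both cases we obtain a $w$–$u$ path in $M(w,u)$ whose interior avoids $S^{uv}\cup\{u,v\}\supseteq S$. This contradicts the assumption on $S$.

(b) If $r(u)<r(v)$, then $\sigma(u)<\sigma(v)$. If the ranks are equal, apply the injection from (a) along the path from Lemma A.2, and then sum over $w$. ∎

The next lemma is the main step. It shows that strict increase of the score is preserved by rule (M1).

**Lemma A.4.** *Suppose $x\to u\to v$ in $G$, with $x,v$ nonadjacent. If $\sigma(x)<\sigma(u)$, then $\sigma(u)<\sigma(v)$.*

*Proof.* We may assume $r(u)=r(v)$. On a path of nested edges from $u$ to $v$, let $u'\to v'$ be the first edge with $x\notin\mathrm{Pa}(v')$. Then $x\to u'\to v'$, the nodes $x,v'$ are nonadjacent, and
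$$\sigma(x)<\sigma(u)\le\sigma(u')\le\sigma(v')\le\sigma(v).$$
It is enough to treat $u'\to v'$, so we assume that $u\to v$ is nested.

Each $p\in\mathrm{Pa}(v)$ is either $u$ or a parent of $u$ other than $x$. Hence $x-p-v$ is a path in $M(x,v)$, and every set that splits $\{x,v\}$ contains $\mathrm{Pa}(v)$. Separability gives
$$|\mathrm{Pa}(v)|+2\le s. \tag{1}$$

We claim that there is a node $w$ with $r(w)<r(u)$, and a $w$–$u$ path in $M(w,u)$ that meets $\mathrm{Pa}(v)$ only in $u$. There are two cases.

1. If $r(x)<r(u)$, take $w=x$ and the edge $x-u$.

2. If $r(x)=r(u)$, then $\pi(x)<\pi(u)$. So some $w$ with $r(w)<r(u)$ has $n(w,x)<n(w,u)$. By counting, some $S\in\mathcal S_s$ splits $\{w,u\}$ while $S^{xu}$ does not split $\{w,x\}$. Let $\alpha$ be an $S^{xu}$-bridge from $w$ to $x$. It lies in $M(w,x)\subseteq M(w,u)$, and it avoids $u$ because $u\notin\mathrm{An}(w,x)$. Its interior therefore avoids $S^{xu}\cup\{x,u\}\supseteq S$.

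   No node of $\alpha$ other than $x$ is a parent of $u$. Otherwise we could follow $\alpha$ to that node and step to $u$, which would give an $S$-bridge from $w$ to $u$. Since $\mathrm{Pa}(v)\subseteq(\mathrm{Pa}(u)\cup\{u\})\setminus\{x\}$, the path $\alpha$ avoids $\mathrm{Pa}(v)$. Appending the edge $x-u$ proves the claim.

Now let $S_*=\{w,v\}\cup\mathrm{Pa}(v)$, which belongs to $\mathcal S_s$ by (1). It splits $\{w,v\}$ by Lemma A.1(b). The path in the claim avoids $v$, since $v\notin\mathrm{An}(w,u)$. It is therefore an $S_*$-bridge, and $S_*$ does not split $\{w,u\}$.

Since $S_*^{uv}=S_*$, the injection in Lemma A.3(a) misses $S_*$. Thus $n(w,u)<n(w,v)$. The other terms of $\pi$ do not decrease, so $\pi(u)<\pi(v)$. ∎

*Proof of Proposition 3.2.* By separability, distinct nodes $u,v$ are adjacent exactly when $n(u,v)=0$. An undirected edge of the CPDAG occurs in both directions in the equivalence class, so its endpoints have equal scores by Lemma A.3(b).

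It remains to show that $\sigma(u)<\sigma(v)$ for each compelled edge $u\to v$. We use induction along Meek's procedure. For edges in v-structures, the rank increases. Rule (M1) is covered by Lemma A.4, and (M2) by transitivity. In (M3), the edges $u-a$ and $u-b$ are still undirected, so they do not form a v-structure. Hence $G$ contains $u\to a$ or $u\to b$, say the former. Then $\sigma(u)\le\sigma(a)<\sigma(v)$. ∎

### A.3 Computing a rank

**From arrowheads.** Let $A(v)$ be the set of nodes $a$ such that, for some $S\in\mathcal S_s$, the estimate $E'_S$ has an edge between $a$ and $v$ with an arrowhead at $v$.

**Lemma A.5.** *If $G$ has maximum degree at most $d$ and $s=d+2$, then $r(v)=|A(v)|$ is a rank.*

*Proof.* Work in any equivalent DAG containing $u\to v$. We show that $A(u)\subseteq A(v)$. Let $a-u-b$ be a v-structure of $E'_S$, with $S\in\mathcal S_s$. By Lemma A.1(c), $u\notin\mathrm{An}(a,b)$, and so $v\notin\mathrm{An}(a,b)$. Set
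$$S'=(S\cap\mathrm{An}(a,b))\cup\{v\}.$$
This set omits $u$, so $|S'|\le|S|$. It agrees with $S$ on $\mathrm{An}(a,b)$, so it splits $\{a,b\}$. An $S$-bridge from $a$ to $u$, followed by the edge $u-v$, is a walk in $M(a,v)$ that avoids $S'\setminus\{a,v\}$. Hence $a$ is adjacent to $v$ in $E'_{S'}$, and likewise so is $b$. Lemma A.1(c) gives $a\in A(v)$.

Next let $a\to c\leftarrow b$ be a v-structure of $G$, labeled so that $b\notin\mathrm{An}(a)$. Since $b$ has a child, it has at most $d-1$ parents. The set $\{a,b,c\}\cup\mathrm{Pa}(b)$ thus belongs to $\mathcal S_{d+2}$, and its estimate contains this v-structure by Lemma A.1(b,c). So $a\in A(c)\setminus A(a)$ and $b\in A(c)\setminus A(b)$, and the rank increases along both edges. ∎

**From adjacencies alone.** Call a pair **tight** in $R\in\mathcal S_s$ if $R$ is a set of minimum size that splits it. If $\{a,b\}$ is tight in $R$, then $R\cap\mathrm{An}(a,b)$ also splits it. Therefore
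$$\mathrm{An}(R)=\mathrm{An}(a,b). \tag{2}$$
In particular, the last node of $R$ in a topological order belongs to every tight pair of $R$.

For each $R$ with a tight pair, fix any node $b_R$ common to all its tight pairs. Call the other nodes of these pairs *leaves*, and fix any leaf $a_R$. Write $R-a+v$ for $(R\setminus\{a\})\cup\{v\}$. Let $D_R$ consist of the nodes $v\notin R$ such that

1. $v$ is adjacent to $b_R$ in $E'_{R-a_R+v}$; and
2. $v$ is adjacent to some leaf in $E'_{R-b_R+v}$.

Both estimates are over sets of size $|R|$. If $R$ has no tight pair, put $D_R=\varnothing$.

**Lemma A.6.** *If $G$ is $(s-2)$-separable, then $r(v)=|\{R\in\mathcal S_s:v\in D_R\}|$ is a rank.*

*Proof.* Work in any equivalent DAG; equation (2) holds there too. Let $v\in D_R$. There is an $(R-b_R+v)$-bridge from a leaf $a$ to $v$, and an $(R-a_R+v)$-bridge from $v$ to $b_R$.

Suppose $v\in\mathrm{An}(R)$. Then the two bridges form a walk in $M(R)$ that meets $R$ only within $\{a,a_R,b_R\}$. Take its first visit to $b_R$, and the last visit to a leaf before that. By (2), the segment between them contains an $R$-bridge for a tight pair, which is impossible. Hence $v\notin\mathrm{An}(R)$.

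It follows that every child $v'$ of $v$ lies outside $R$. Extending both bridges by the edge $v-v'$ gives walks that witness $v'\in D_R$. So each $D_R$ is closed under taking children, and $r$ does not decrease along edges.

Finally, let $x\to c\leftarrow y$ be a v-structure. By separability, $\{x,y\}$ is tight in some $R\in\mathcal S_s$. One of $x,y$ is $b_R$ and the other is a leaf. By (2), $c\notin R$. Edges of $G$ appear in every estimate containing their endpoints, so $c\in D_R$. Since $x,y\notin D_R$, the rank increases along both edges. ∎

### A.4 Model construction

We call a coordinate of a token a *register*, and write $\mathrm{clip}(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. Attention with zero keys is uniform. After scaling its value matrix, it writes the exact row or column sums of chosen registers into unused ones. Sublayers that we do not mention are the identity.

**Precision.** Suppose depth and width are constant, and all parameters are bounded in absolute value by some $B\ge T$. Then all activations are $B^{O(1)}$, and so are the sup-norm Lipschitz constants of the sublayers on that range. Fixed-point arithmetic with $O(\log B)$ bits therefore changes each output by less than $1/2$, so rounding recovers the output bits. It is enough to give exact constructions and bound their parameters.

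*Proof of Theorem 3.3.* Use the rank from Lemma A.5.

**Model inputs.** The token $(S,(i,j))$ holds three bits: whether $S$ splits $\{i,j\}$, whether the edge has an arrowhead at $j$, and whether it has one at $i$. Padding tokens hold zeros, and $\epsilon=0$.

**Step 1: Pooling.** In the first marginal layer, sum each arrowhead bit over its column, and apply clip to the sums. This yields $\mathbf 1[i\in A(j)]$ and $\mathbf 1[j\in A(i)]$, using seven registers. Every pair lies in the same number of subsets. So $W$ can place these two bits and $n(i,j)$ in $h_{ij}$, and clear the other registers.

**Step 2: Ranks.** In the global array, the row sum of $\mathbf 1[j\in A(i)]$ is $r(i)$, and the column sum of $\mathbf 1[i\in A(j)]$ is $r(j)$. Put $\delta=r(j)-r(i)$ and $n=n(i,j)$. Since $\delta$ is an integer and $0\le n\le T$, the FFN can compute
$$g_{ij}=\mathrm{ReLU}(T\delta)-\mathrm{ReLU}(T\delta-n)=n\,\mathbf 1[\delta>0].$$
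It computes $g'_{ij}=n\,\mathbf 1[\delta<0]$ in the same way. Again seven registers are used.

**Step 3: Orientations.** In the second block, $W$ discards the message and retains $n,\delta,g,g'$. The row sum of $g'$ is $\pi(i)$, and the column sum of $g$ is $\pi(j)$. The integer
$$\Delta=NT\delta+\pi(j)-\pi(i)=\sigma(j)-\sigma(i)$$
is a linear function of the registers, and $|\Delta|<2NT^2$. The FFN writes
$$\mathrm{ReLU}(1-n)\qquad\text{and}\qquad\mathrm{clip}(\Delta-2NT^2n)$$
into the last two of the eight registers. By Proposition 3.2, these are the required bits, and the head copies them. All parameters are $T^{O(1)}$.

**One block.** In Step 1, omit the arrowhead bit at $j$, and add a constant register equal to 1. Choose $\epsilon$ to have a 1 in the constant register and in one otherwise unused register. After pooling and the row sum, $h_{ij}$ holds
$$n(i,j),\quad \mathbf 1[j\in A(i)],\quad 1,\quad \mathbf 1[i=j],\quad r(i).$$
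Let $\theta=1/(3NT)$. In the global column attention, give token $(w,j)$ the logit $r(w)\log\theta$ and the values $n(w,j)$ and $\mathbf 1[w=j]$. Each token of column $j$ receives
$$P_j=\frac{\sum_w\theta^{r(w)}n(w,j)}{\sum_w\theta^{r(w)}},\qquad Q_j=\frac{\theta^{r(j)}}{\sum_w\theta^{r(w)}}.$$
Since $r\le N-1$, we have $\theta^N\le Q_j\le1$. The head has linear access to $n$, $\delta$ and $Y=P_j-P_i-NTQ_j$. Note that $|Y|\le2NT$.

Suppose $i,j$ are adjacent and $\delta=0$. The nodes $w$ with $r(w)\ge r(j)$ contribute at most $NTQ_j$ in absolute value to $P_j-P_i$. For the remaining nodes there are two cases.

- If $i\to j$ is compelled, their differences $n(w,j)-n(w,i)$ are nonnegative by Lemma A.3(b), and one is positive by Proposition 3.2. They contribute at least $Q_j/\theta=3NTQ_j$, so $Y\ge\theta^N$.
- Otherwise some equivalent DAG contains $j\to i$. All these differences are then nonpositive, so $Y\le0$.

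The orientation bit is therefore
$$\mathrm{clip}\big(\theta^{-N}(Y+3NT\delta-3N^2Tn)\big).$$
Indeed, the last term makes the argument negative for nonadjacent pairs, and the middle term decides adjacent pairs of unequal rank. The adjacency bit is $\mathrm{ReLU}(1-n)$, as before. All parameters are $T^{O(N)}$. ∎

For Theorem 3.4 we use some standard attention operations.

**Lemma A.7.** *Suppose the input registers hold integers of absolute value at most $B=T^{O(1)}$, including a constant 1. Each operation below can be performed exactly on the marginal array, with $O(1)$ blocks, $O(1)$ new registers, and parameters of size $T^{O(1)}$.*

1. *Integer linear combinations, comparisons, Boolean operations, multiplication by a bit, and row or column sums.*
2. *Flagging the minimizers of a register in each row or column.*
3. *Lookup. Each token holds a query $q$, a label $y$, its square $y^2$, and a bit $b$. It obtains the OR of $b$ over the tokens in its row (or column) whose label equals its query, provided there is such a token.*

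*Proof.* Keep the global array at zero, so that its messages have no effect.

For (1), use uniform attention, the identity $\mathbf 1[x>y]=\mathrm{clip}(x-y)$, and
$$bx=\mathrm{ReLU}(x-B(1-b))-\mathrm{ReLU}(-x-B(1-b)).$$

Let $\lambda=\log(8BTN^2)$. If the logits are integer multiples of $\lambda$, the non-maximizers have total attention weight at most $1/(8B)$.

For (2), use logits $-\lambda x$ and values $x$. The result $\hat x$ is within $1/4$ of the minimum, and $\mathrm{clip}(2(\hat x-x)+3/2)$ is the flag.

For (3), use the logits $\lambda(4qy-2y^2+b)=\lambda(2q^2-2(q-y)^2+b)$ and values $b$. The maximizers have $y=q$ and, subject to this, the largest $b$. The result $\hat b$ is within $1/4$ of the OR, and $\mathrm{clip}(2\hat b-1/2)$ is exact. ∎

*Proof of Theorem 3.4.* Let $s=k+2$ and $V=\{1,\dots,N\}$. We compute the rank from Lemma A.6.

**Model inputs.** Choose positive integers $\gamma(i)\le T^2+1$ such that the sums $\gamma(R)=\sum_{i\in R}\gamma(i)$ are distinct on $\mathcal S_s$. This can be done greedily, since each new value must avoid at most $T^2$ differences of earlier sums.

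The embedding of row $R$ holds $1,|R|,\gamma(R),\gamma(R)^2$. The embedding of column $(i,j)$ concatenates the node embeddings $(i,i^2,\gamma(i))$ and $(j,j^2,\gamma(j))$. The edge embedding records whether the pair is adjacent, split, or padded.

**Step 1: Tight pairs.** Give each split token the value $|R|$, and every other token the value $N+1$. The split tokens that minimize this value in their column are exactly the tight pairs.

**Step 2: Choosing $a_R$ and $b_R$.** In each row, flag the tight token $(x,y)$ that minimizes $Nx+y$. Multiply $i,j,\gamma(i),\gamma(j)$ by this flag and take row sums, so that every token learns $x,y,\gamma(x),\gamma(y)$.

Count the tight tokens in the row that do not contain $x$. If there are none, set $(b_R,a_R)=(x,y)$. Otherwise set $(b_R,a_R)=(y,x)$. This is valid because some node belongs to all tight pairs, and it must be $x$ or $y$. A row without tight pairs receives zeros.

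**Step 3: Exchanging one node.** Call a token $(R,(i,v))$ *active* if $i$ belongs to a tight pair of $R$ and $v\notin R$. Two row lookups, labeled by the first endpoint, determine this. They ask whether some token $(i,\cdot)$ is tight, and whether some token $(v,\cdot)$ is unpadded. The second question tests $v\in R$, since a row with a tight pair has $|R|\ge2$.

An active token forms the query
$$q=\begin{cases}\gamma(R)-\gamma(a_R)+\gamma(v)&\text{if } i=b_R,\\ \gamma(R)-\gamma(b_R)+\gamma(v)&\text{otherwise.}\end{cases}$$
An inactive token uses $q=\gamma(R)$. A column lookup, labeled by the row code, returns the adjacency bit of $(i,v)$ in the requested estimate. Call the token *good* if it is active and this bit is 1.

**Step 4: Ranks and orientations.** By definition, $v\in D_R$ exactly when row $R$ has a good token $(b_R,v)$ and a good token $(i,v)$ with $i\ne b_R$. Four row lookups, labeled by the second endpoint, therefore give each token $(R,(i,j))$ the bits $\mathbf 1[i\in D_R]$ and $\mathbf 1[j\in D_R]$. Their column sums are $r(i)$ and $r(j)$.

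Pass $n(i,j)$ and $\delta=r(j)-r(i)$ to the global array, with $\epsilon=0$. Compute $g,g'$ and the output bits as in Steps 2 and 3 of the proof of Theorem 3.3. We have used a fixed number of the operations in Lemma A.7, independent of $N$ and $k$, on integers of size $T^{O(1)}$. ∎

### A.5 Lower bounds

*Proof of Proposition 3.5.* Take the $d+2$ nodes $u,u',x,x',z_1,\dots,z_{d-3},v$. Any further nodes are isolated and play no role. Both DAGs contain the edges
$$u,u'\to x,\qquad u,u'\to x',\qquad z_i\to x,\qquad x,x',z_i\to v\qquad(1\le i\le d-3).$$
The first also contains $u'\to v$, and the second also contains $u\to v$. Both have maximum degree $d$, and their skeletons differ.

The estimates on $\mathcal S_{d+1}$ depend only on whether $Z$ d-separates two nodes $p,q$, for $|Z|\le d-1$. If $v\notin\{p,q\}\cup Z$, the two relevant moral graphs coincide, because $v$ is a sink. Otherwise each moral graph is the complete graph on the $d+2$ nodes with one edge removed: $\{u,v\}$ in the first and $\{u',v\}$ in the second. Deleting at most $d-1$ nodes disconnects neither graph. Hence all these d-separation statements agree. ∎

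*Proof of Proposition 3.6.* Given the edges of a directed path and two distinct nodes $x,y$ on it, deciding whether $x$ precedes $y$ is complete for logarithmic space under quantifier-free projections (Etessami, 1997). We reduce from this problem.

Replace each node $i$ by an undirected edge $\{i^-,i^+\}$, and each arc $i\to j$ by $\{i^+,j^-\}$. Delete $\{x^-,x^+\}$ and $\{y^-,y^+\}$, and insert $\{x^-,y^-\}$ and $\{x^+,y^+\}$. The result is an undirected path that begins at $t^-$, where $t$ is the first node of the input path. Starting from $t^-$, it visits $x^-$ before $y^-$ exactly when $x$ precedes $y$.

Add two new nonadjacent parents of $t^-$. We obtain the pattern of the DAG that directs the path away from $t^-$, and this DAG has maximum degree 3. Rule (M1) compels the entire path. Thus $x^-\to y^-$ is compelled if and only if $x$ precedes $y$. The construction is first-order definable, so it is in $\mathsf{AC}^0$. ∎
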